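# Three Accuracy Plateaus of Self-Verifying Reflection in Finite-State Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that verifies its own reasoning can spend computation on retrying, looking ahead, or tracing back. Yu et al. analyzed two such procedures on a two-state prototype and considered the general relation between verification and accuracy intractable. We determine this relation asymptotically, outside constant-factor transition windows, for every time-homogeneous process with finitely many latent types, finitely many verification labels, and irreversible errors. We optimize over all controllers that know the process, observe only its labels, and may probe past the target step. Each process has three constants $a_0\le a_1\le a_2$. Suppose $n$ steps must be completed with $T$ attempts and trace-back of depth $W$, where $T/n$ and $W$ exceed a constant. The best accuracy tends to $a_0$ if $WT\ll n\log n$, to $a_1$ if $T\ll n\log n\ll WT$, and to $a_2$ if $T\gg n\log n$. Hence every positive target accuracy other than $a_1$ and $a_2$ costs $\Theta(n)$, costs $\Theta(n\log n)$, or is unattainable. We give formulas for the three constants. The ceiling $a_2$ is computable, but no algorithm can approximate $a_0$ or $a_1$ within $1/3$.

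## 1 Introduction

Reasoning models often check their own steps, discard doubtful ones, and return to earlier states. Since the checks are unreliable, it is unclear how far they can carry a long chain of thought (CoT). Yu et al. [1] studied this question in a Markov thought process (MTP). They compared the *reflective MTP* (RMTP), which resamples rejected steps, with *reflective trace-back search* (RTBS), which can also undo accepted steps. In their prototype, all correct states behave alike, and so do all incorrect states. There, RMTP helps when the verifier beats chance. A sufficiently wide RTBS helps further on long problems when incorrect states provoke more rejections than correct ones. They regarded the corresponding question for general MTPs as intractable.

The prototype omits much of what makes self-verification hard. Some correct states are difficult and provoke many rejections. Some errors show late, some fade, and some never show. Moreover, comparing two procedures cannot tell us whether a third would do better. We therefore ask two questions about general processes: 1) how does the best possible accuracy depend on the computation spent, and 2) what does tracing back contribute?

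We answer both for time-homogeneous MTPs with finitely many latent types and labels, in which errors are irreversible. The quality of the verifier is arbitrary. The controller knows the process, sees only verification labels, and may probe past the target step. In this setting, as the number $n$ of steps grows, our findings are as follows.

1. Outside constant-factor transition windows, the optimal accuracy settles on one of three plateaus.
2. Any controller using $o(n\log n)$ attempts is asymptotically matched by one using $O(n)$. Any controller at all is matched by one using $O(n\log n)$ attempts and constant lookahead.
3. Deep trace-back never raises the limiting accuracy ceiling. It can save a factor $\log n$ in computation, and we characterize exactly when.
4. The plateau at unlimited budget is computable, while the two at linear budget cannot be approximated.

We also obtain the exact unlimited-budget accuracy, at every length, for processes with countably many types.

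## 2 Related works

**Reliability of long CoTs.** Besides [1], Meyerson et al. [2] complete $n$ steps reliably with $\Theta(n\log n)$ samples by voting. Liu et al. [3] analyze local retries, obtaining linear cost when accepted steps have error $O(1/n)$ and $O(n\log n)$ cost through repeated checks. These results concern particular procedures and error models. We classify all finite processes, with converses for all label-based controllers.

**Imperfect process verifiers.** Rohatgi et al. [4] and Golowich et al. [5] sample from a target distribution using an approximate value function, through backtracking and particle filtering respectively. The latter also prove a nearly logarithmic lower bound on the number of particles for myopic methods. Our objective is correctness, and our labels need not approximate any value function.

**Markov chains with rewinding.** Our access model is that of Azarmehr et al. [6], who study how to identify a hidden initial state. For fully observed chains, an optimal search only ever retracts its latest step [7]. We study how to keep a hidden state correct over a long horizon, where deep trace-back can be necessary.

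**Techniques from earlier work.** Our classes of indistinguishable types are the probabilistic bisimulation classes of Larsen and Skou [8]. Lemma 1 is a version of their testing theorem (see also [9]), proved here for completeness. Our stack procedure adapts the backtracking walk of Feige et al. [10]. The principle that few noisy checks leave a non-negligible error probability underlies classical lower bounds such as [11]. Theorem 3 uses the undecidability theorem in [12], and its part (b) parallels the approximation of safety values in [13]. To our knowledge, the three plateaus and their formulas are new.

## 3 Reflective reasoning with latent types

### 3.1 Reasoning formulation

A *latent-type MTP* has a countable set $\Sigma$ of types, a countable set $Y$ of labels, an initial type $\sigma_0$, and a kernel $K$. An *attempt* at a state of type $\sigma$ produces a label $y$ and a new state of type $\tau$ with probability $K(y,\tau\mid\sigma)$, independently of the past. Types are divided into positive types $\Sigma^+$ and negative types $\Sigma^-$. All successors of a negative type are negative.

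The type contains whatever determines the model's behavior, and may be the whole reasoning state. The label is whatever verification reports, such as a verdict, a list of verdicts, or a rounded confidence. We call the MTP *finite* if $\Sigma$ and $Y$ are finite.

**Example 1 (The prototype of [1]).** There are two types, $+$ and $-$, and two labels, $\checkmark$ and $\times$. From $+$, a step is correct with probability $\mu$. Correct steps are rejected with probability $e_-$, and incorrect steps are accepted with probability $e_+$. The rejection rate at $+$ is thus $\alpha=\mu e_-+(1-\mu)(1-e_+)$. The rejection rate at $-$ is $f$. All four parameters lie in $(0,1)$, and $\sigma_0=+$.

**Example 2 (Rechecking the last step).** The types are $\mathsf g$ (correct, and initial), $\mathsf w$ (the last step was wrong), and $\mathsf o$ (only older steps were wrong). Each attempt yields $\mathsf w$ with probability $1-\mu\in(0,1)$. Otherwise it yields $\mathsf g$ from $\mathsf g$, and $\mathsf o$ from $\mathsf w$ or $\mathsf o$. The label independently reports whether the parent is $\mathsf w$, with error probability $\varepsilon\in(0,1/2)$. This idealizes multiplication, where an incorrect state is a valid state of another query.

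### 3.2 The framework of reflective control

A *controller* grows a tree by making attempts at existing nodes, starting from a root of type $\sigma_0$. It may be randomized. It knows the MTP and sees the labelled tree, but does not see types. It must output a node at depth $n$, and its *accuracy* is the probability that it outputs a positive node. Attempts at depth $n$ or beyond are allowed; Appendix B.5 discusses forbidding them.

To measure trace-back, let the controller maintain a *committed node*, initially the root. It may move this commitment to a child at any time, but never back, and it outputs the committed node upon reaching depth $n$. The controller has *reach* $W$ if every attempt is made at the committed node or at a descendant fewer than $W$ levels below it. RMTP has reach $1$. Reach $\infty$ imposes no restriction and includes RTBS, best-of-$N$, and beam search.

Let $A(n,T,W)$ be the supremum of the accuracy over controllers with reach $W$ and at most $T$ attempts. Put $A(n,\infty,W)=\sup_T A(n,T,W)$.

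### 3.3 What verification can reveal

**Classes.** Let $H$ be a finite rooted tree with labelled edges. Write $\ell_H(\sigma)$ for the probability that growing the shape of $H$ from type $\sigma$ reproduces its labels. Two types belong to the same *class* if they have equal $\ell_H$ for every $H$. We say that $\tau$ *imitates* $\sigma$, written $\tau\succeq\sigma$, if
$$\ell_H(\sigma)>0\implies \ell_H(\tau)>0\quad\text{for every }H.$$
Both notions depend only on labels, so a class may contain positive and negative types. If every label is possible at every type, then all types imitate each other.

By Lemma 1 below, the probability of producing label $y$ and a type in class $c'$ depends only on the current class $c$. We denote it by $K(y,c'\mid c)$.

**Plans.** A *plan* from class $c_0$ is a finite or infinite sequence $(y_1,c_1),(y_2,c_2),\dots$ with $K(y_t,c_t\mid c_{t-1})>0$. Conditioned on following the plan, the types form a Markov chain with transitions
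$$P_t(\sigma,\tau)=\frac{K(y_t,\tau\mid\sigma)\,\mathbf 1[\tau\in c_t]}{K(y_t,c_t\mid c_{t-1})},\qquad \sigma\in c_{t-1}.\tag{1}$$
For a finite plan $u$ from the class of $\sigma_0$, let $\pi_u$ be the law of the last type in this chain started at $\sigma_0$.

**Shadows.** A controller with limited evidence may leave its plan without noticing. A *shadow* of a plan $v$ from $\sigma\in c_0$ is a finite sequence $\sigma=\tau_0,\tau_1,\dots,\tau_k$, with $k\ge0$, such that
$$K(y_t,\tau_t\mid\tau_{t-1})>0\quad\text{and}\quad\tau_t\succeq c_t\qquad(1\le t\le k).$$
The shadow *rejoins* if $\tau_k\in c_k$. It is *exact* if $\tau_t\in c_t$ for all $t$. Define three nested subsets of $c_0$:

- $\mathrm{Safe}_0(v)$ contains the types from which no shadow ends in $\Sigma^-$.
- $\mathrm{Safe}_1(v)$ contains the types from which no rejoining shadow ends in $\Sigma^-$.
- $\mathrm{Safe}_2(v)$ contains the types from which no exact shadow ends in $\Sigma^-$.

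Informally, the first set permits no unnoticed error. The second permits errors that stay distinguishable from the plan forever. The third only requires that following the plan exactly is harmless. Finally, set
$$a_i=\sup_{u,v}\ \pi_u\big(\mathrm{Safe}_i(v)\big),\qquad i=0,1,2,\tag{2}$$
where $u$ is a finite plan from the class of $\sigma_0$ and $v$ is an infinite plan continuing it. Clearly $a_0\le a_1\le a_2$.

## 4 Theoretical results

Proofs are given in Appendix B. The first result needs no finiteness assumption.

**Theorem 1 (Accuracy ceiling).** *For every latent-type MTP and every $n$,*
$$A(n,\infty,\infty)=\sup_{u}\pi_u(\Sigma^+),$$
*where $u$ ranges over plans of length $n$ from the class of $\sigma_0$.*

Our main result describes limited budgets and limited reach.

**Theorem 2 (Three plateaus).** *For every finite latent-type MTP there are constants $\kappa,C>0$ with the following property. For all sequences $T=T(n)\ge Cn$ and $W=W(n)\ge C$, possibly infinite,*
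$$\lim_{n\to\infty}A(n,T,W)=\begin{cases}a_0&\text{if } WT\le\kappa n\log n,\\ a_1&\text{if } T\le\kappa n\log n\ \text{ and }\ WT\ge Cn\log n,\\ a_2&\text{if } T\ge Cn\log n.\end{cases}$$
*If the relevant limit is zero, then for large $n$ the accuracy is at most $e^{-\sqrt n}$ in the first two cases and at most $e^{-\kappa n}$ in the third.*

Reaching depth $n$ takes at least $n$ attempts, so the following is immediate.

**Corollary 1 (Trichotomy).** *Fix a finite latent-type MTP and a target accuracy $a>0$. With unrestricted reach, the least sufficient budget is $\Theta(n)$ if $a<a_1$ and $\Theta(n\log n)$ if $a_1<a<a_2$. If $a>a_2$, no budget suffices for large $n$. With budget $Cn$, the least sufficient reach is $O(1)$ if $a<a_0$ and $\Theta(\log n)$ if $a_0<a<a_1$.*

**How accurate must the verifier be?** Suppose that a finite MTP has an infinite positive path from $\sigma_0$, and that no class mixes positive and negative types. Take the labels and classes of that path as $v$. Every rejoining shadow ends in a positive class, so $a_1=1$. Thus any statistical difference between correct and incorrect types, however faint, makes a linear budget sufficient for accuracy tending to one.

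**What does tracing back buy?** At linear budget, deep trace-back improves on bounded reach exactly when $a_1>a_0$. For accuracies between these values, reach and computation are interchangeable, and their product must be of order at least $n\log n$. Once the budget is $Cn\log n$, constant reach is already asymptotically optimal.

**Why is there no regime between $n$ and $n\log n$?** In outline, a controller with budget $o(n\log n)$ collects only $o(\log n)$ observations in most constant-length windows of its output. Any silent error that is possible in such a window keeps posterior probability $n^{-o(1)}$. Over linearly many windows, these risks make failure almost certain. A successful controller must therefore use windows in which silent errors are impossible. Finiteness turns one such window into an infinite plan, which can be followed at linear cost.

**Can the plateaus be computed?** The next result identifies a precise sense in which the general problem is intractable.

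**Theorem 3 (Computability).** *For finite latent-type MTPs with rational kernels:*

*(a) Whether $a_i>0$ is decidable for each $i$.*

*(b) The value $a_2$ can be computed to any precision.*

*(c) No algorithm approximates $a_0$ or $a_1$ within $1/3$, even given that $a_2=1$.*

## 5 Case studies

**Is RTBS's condition $f>\alpha$ fundamental?** In Example 1, if $f\ne\alpha$, the two types form separate classes, so $a_1=1$. Every plan has a shadow that moves to $-$, so $(a_0,a_1,a_2)=(0,1,1)$.

If $f=\alpha$, there is one class. Theorem 1 gives the ceiling
$$\max\left\{\frac{\mu(1-e_-)}{1-\alpha},\ \frac{\mu e_-}{\alpha}\right\}^n.$$
When $e_-+e_+\le1$, this equals the RMTP accuracy computed in [1]. RMTP is then optimal among all controllers.

**What if errors fade?** In Example 2, the classes are $\{\mathsf g,\mathsf o\}$ and $\{\mathsf w\}$. For any plan, one of $\mathsf g,\mathsf w,\mathsf o$ and $\mathsf g,\mathsf w,\mathsf w$ is a negative rejoining shadow from $\mathsf g$. On the other hand, exact shadows of a plan that stays in $\{\mathsf g,\mathsf o\}$ remain at $\mathsf g$. Hence $(a_0,a_1,a_2)=(0,0,1)$. The cost is $\Theta(n\log n)$ with or without deep trace-back.

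**Do average error rates determine the outcome?** Take one positive type, which emits a fair label and independently errs with probability $1-\mu\in(0,1)$. Take two negative types with rejection rates $1/4$ and $3/4$, and assign each new negative state one of them uniformly and independently.

Along a single CoT, the labels are fair coins independent of correctness. They are therefore useless for reranking independent CoTs. On average $e_-=e_+=f=\alpha=1/2$, as in the hopeless case of Example 1. Yet the three types form separate classes, so $a_1=1$.

## 6 Conclusion and Discussion

In a finite latent-type MTP, the long-horizon value of reflection is described by three numbers. They depend on whether an error can be excluded outright, can be exposed at any later time, or must be caught before its traces disappear. These cases call respectively for forward filtering, trace-back, and logarithmically many checks per step.

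**Limitations and future work.** Theorem 2 fixes the process while $n$ grows, and its constants may be large. It does not describe the windows $T=\Theta(n\log n)$ and $WT=\Theta(n\log n)$ between the stated thresholds. It also does not cover kernels that vary arbitrarily with the query or depth, repair of negative states, or controllers that inspect more than a finite label. Our controllers know the kernel. Whether reinforcement learning on short problems can find them remains open.

## Appendix A Notations

Logarithms are natural. For a labelled tree $H$, let $|H|$ be its number of edges. The tree $H\vee H'$ joins two trees at their roots, and $yH$ places $H$ below a new edge labelled $y$. Thus
$$\ell_{H\vee H'}=\ell_H\,\ell_{H'},\qquad \ell_{yH}(\sigma)=\sum_\tau K(y,\tau\mid\sigma)\,\ell_H(\tau).$$
The one-node tree has $\ell_H=1$.

For a finite MTP, let $p$ be the minimum of $1/2$ and the positive entries of $K$. Every nonzero value of $\ell_H$ is at least $p^{|H|}$.

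## Appendix B Theory

### B.1 A general formulation of reasoning performance

**Lemma 1.** *(a) The classes form the coarsest partition of $\Sigma$ such that $K(y,B\mid\cdot)$ is constant on each block, for every label $y$ and block $B$.*

*(b) For any finite set of classes, a test of bounded depth identifies the class of a node lying in one of them. It has error at most $\delta\le1/2$ and uses $O(\log(1/\delta))$ attempts.*

*Proof.* (a) Fix a class $c$ and enumerate all labelled trees as $H_1,H_2,\dots$. The functions
$$g_k=\prod_{j\le k}\Big(1-\big(\ell_{H_j}-\ell_{H_j}(c)\big)^2\Big)^k$$
take values in $[0,1]$ and converge pointwise to $\mathbf 1_c$. Each is a linear combination of functions $\ell_H$, because these are closed under products. Hence $\sum_\tau K(y,\tau\mid\sigma)g_k(\tau)$ is a linear combination of values $\ell_{yH}(\sigma)$, and depends only on the class of $\sigma$. By dominated convergence, so does $K(y,c\mid\sigma)$.

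Conversely, for any partition with the stated property, induction on $H$ shows that $\ell_H$ is constant on its blocks.

(b) Finitely many trees separate the given classes. Grow each shape $O(\log(1/\delta))$ times and report the class whose likelihoods are closest to the observed frequencies. Hoeffding's inequality bounds the error. ∎

**Lemma 2.** *Stop a deterministic controller at a time determined by its observations $O$. Using $O$, select a path $z_0,\dots,z_k$ from the root, with labels $y_t$, types $\sigma_t$ and classes $c_t$. Let $H_t$ be the tree below $z_t$ with the branch through $z_{t+1}$ removed; $H_k$ is the whole tree below $z_k$.*

*Given $O$, the law of $(\sigma_1,\dots,\sigma_k)$ is proportional to*
$$\prod_{t=1}^k K(y_t,\sigma_t\mid\sigma_{t-1})\,\ell_{H_t}(\sigma_t).\tag{3}$$
*Given $O$ and the classes $c_1,\dots,c_k$, the types form the Markov chain (1). In particular, $\sigma_s$ has law $\pi_u$, where $u=(y_t,c_t)_{t\le s}$.*

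*Proof.* The controller's choices are functions of labels. Therefore the joint probability of $O$ and an assignment of types is the product of $K$ over all edges. Summing over types off the path gives (3). Once the classes are fixed, the factors $\ell_{H_t}$ are constant. What remains is proportional to the product of the transitions (1), which are stochastic by Lemma 1(a). ∎

*Proof of Theorem 1.* Fix a controller's random seed. By Lemma 2, its conditional accuracy given its observations and the classes along its output is $\pi_u(\Sigma^+)$ for some plan $u$ of length $n$. This proves the upper bound.

Conversely, fix such a plan $u$, and let $\lambda=\min_t K(y_t,c_t\mid c_{t-1})>0$. For each $t$, choose a finite set of classes that includes $c_t$ and contains a child of $c_{t-1}$ with probability at least $1-\delta$. At step $t$, sample children and apply the test for this set with error $\delta$. Commit to the first child labelled $y_t$ that is reported to lie in $c_t$.

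While the path follows $u$, each try causes a wrong commitment with probability at most $2\delta$, and a correct one with probability at least $\lambda(1-\delta)$. The path therefore follows $u$ with probability at least $1-2n\delta/(\lambda(1-\delta))$. Let $\delta\to0$, truncating at a sufficiently large budget. By Lemma 2, the accuracy approaches $\pi_u(\Sigma^+)$. ∎

### B.2 Certificates and finite windows

From now on the MTP is finite.

**Lemma 3.** *(a) Each class $c$ has a certificate: a tree $H_c$ such that $\ell_{H_c}(\tau)>0$ if and only if $\tau\succeq c$.*

*(b) If $\tau\succeq\sigma$ and $K(y,\sigma'\mid\sigma)>0$, then $K(y,\tau'\mid\tau)>0$ for some $\tau'\succeq\sigma'$.*

*(c) A shadow can be extended to any greater finite length within its plan. The extension can be chosen rejoining if the shadow rejoins, and exact if it is exact.*

*Proof.* (a) For each $\tau\not\succeq c$, choose a tree with positive likelihood under $c$ and zero likelihood under $\tau$. Join these trees at their roots.

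(b) Let $c'$ be the class of $\sigma'$. The tree $yH_{c'}$ has positive likelihood under $\sigma$, hence under $\tau$. Apply (a) to the first child.

(c) A general shadow extends by (b). If its last type lies in $c_k$, Lemma 1(a) gives a successor in $c_{k+1}$ with label $y_{k+1}$. ∎

**Lemma 4.** *There is an integer $L\ge1$ such that $\pi_u(\mathrm{Safe}_i(v))\le a_i$ for every $i$, every finite plan $u$ from the class of $\sigma_0$, and every continuation $v$ of length $L$.*

*Proof.* Fix $i$, a class $c$, and a set $S\subseteq c$. The finite plans $v$ from $c$ with $S\subseteq\mathrm{Safe}_i(v)$ are closed under taking prefixes, so they form a finitely branching tree. If this tree is infinite, König's lemma gives an infinite plan $v'$ with $S\subseteq\mathrm{Safe}_i(v')$.

There are finitely many triples $(i,c,S)$. Choose $L$ larger than the heights of all their finite trees. For $v$ of length $L$, the set $S=\mathrm{Safe}_i(v)$ then has an infinite tree, so $\pi_u(S)\le a_i$ by (2). ∎

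### B.3 Derivation of Theorem 2

We combine a converse with a construction.

**Proposition 1 (Converse).** *There is $\kappa>0$ such that, for large $n$:*

- *If $WT\le\kappa n\log n$, then $A(n,T,W)\le(1+O(n^{-1/4}))\,a_0+e^{-\sqrt n}$.*
- *If $T\le\kappa n\log n$, then $A(n,T,\infty)\le(1+O(n^{-1/4}))\,a_1+e^{-\sqrt n}$.*
- *Always $A(n,\infty,\infty)\le a_2+o(1)$. If $a_2=0$, it is at most $e^{-\kappa n}$.*

**Proposition 2 (Construction).** *There is $C'$, depending only on the MTP, with the following property. Fix $i$ and plans $u,v$ as in (2). For every $W\ge C'$, some controller of reach $W$ has accuracy at least $\pi_u(\mathrm{Safe}_i(v))-o(1)$, uniformly in $W$. Its budget is*
$$C'n\ \ (i=0),\qquad C'\Big(n+\frac{n\log n}{W}\Big)\ \ (i=1),\qquad C'n\log n\ \ (i=2).$$

Take $C=2C'$. In each case of Theorem 2, the corresponding controller fits within the budget. Taking the supremum over $u,v$ gives $\liminf A\ge a_i$. Proposition 1 gives the matching upper bound and the decay rates.

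#### B.3.1 Proof of Proposition 1

We treat the three bounds together, indexed by $i=0,1,2$. It suffices to consider a deterministic controller with finite $T\ge n$. If it would stop without an output, complete its committed path with at most $n$ more attempts. It now always outputs and uses at most $2T$ attempts.

Let $O$ be its final observations. Use the notation of Lemma 2 for the output path $z_0,\dots,z_n$. Divide the first $mL$ steps, where $m=\lfloor n/L\rfloor$, into windows
$$I_j=\{(j-1)L+1,\dots,jL\},\qquad 1\le j\le m.$$
Put $s_j=\sigma_{jL}$ and $v_j=(y_t,c_t)_{t\in I_j}$. Let $E_j$ be the event that $s_{j-1}\in\mathrm{Safe}_i(v_j)$. Lemmas 2 and 4 give
$$\Pr(E_j\mid O,c_1,\dots,c_n)\le a_i.\tag{4}$$

**Step 1: the posterior within a window.** For a candidate type sequence $\tau=(\tau_t)_{t\in I_j}$, set $\tau_{(j-1)L}=s_{j-1}$ and
$$P(\tau)=\prod_{t\in I_j}K(y_t,\tau_t\mid\tau_{t-1}).$$
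We define a σ-field $\mathcal G_j$, a weight $w_j(\tau)$, and a size $b_j$. In each case, $\mathcal G_j$ is generated by $\sigma_0,\dots,\sigma_{(j-1)L}$ and the information listed below.

- **Case $i=2$.** Add $O$ and all classes $c_1,\dots,c_n$. Set
$$w_j(\tau)=P(\tau)\,\mathbf 1[\tau_t\in c_t\text{ for all }t\in I_j],\qquad b_j=L.$$

- **Case $i=1$.** Add $O$ and $c_{jL}$. Set
$$w_j(\tau)=P(\tau)\,\mathbf 1[\tau_{jL}\in c_{jL}]\prod_{t\in I_j\setminus\{jL\}}\ell_{H_t}(\tau_t),\qquad b_j=L+\sum_{t\in I_j\setminus\{jL\}}|H_t|.$$

- **Case $i=0$.** Add only the observations available when the controller commits to $z_{jL}$. Let $H_t^j$ be the trees of Lemma 2 for the path $z_0,\dots,z_{jL}$ at that moment. Set
$$w_j(\tau)=P(\tau)\prod_{t\in I_j}\ell_{H_t^j}(\tau_t),\qquad b_j=L+\sum_{t\in I_j}|H_t^j|.$$

By Lemma 2, the law of the window's types given $\mathcal G_j$ is proportional to $w_j$. In case $i=1$, this uses the fact that the entire tree below $z_{jL}$ contributes a likelihood that is constant on $c_{jL}$.

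The σ-fields increase with $j$. Both $s_{j-1}$ and $b_j$ are $\mathcal G_j$-measurable, and $b_j$ is also a function of $O$.

Define $h_j=\Pr(s_j\in\Sigma^-\mid\mathcal G_j)$. The weights sum to at most one, and each nonzero weight is at least $p^{b_j}$. Therefore
$$h_j=0\quad\text{or}\quad h_j\ge p^{b_j}.\tag{5}$$

Suppose $E_j$ fails. Then $v_j$ has a shadow from $s_{j-1}$, of the kind relevant to $i$, that ends in a negative type. Extend it to length $L$ by Lemma 3(c). Its last type is still negative. Almost surely, every observed tree in the weight has positive likelihood under the true class $c_t$, and hence under $\tau_t\succeq c_t$. The shadow thus has positive weight. Consequently,
$$h_j=0\implies E_j\qquad\text{almost surely}.\tag{6}$$

**Step 2: most windows are small.** We claim that $\sum_j b_j\le B$, where
$$B=n\ \ (i=2),\qquad B=2T\ \ (i=1),\qquad B=4WT\ \ (i=0).$$
The first case is clear. In the second, the windows count disjoint sets of edges.

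In the third, consider an edge created by an attempt at depth $d$. If it is counted in $b_j$, it lies below $z_{(j-1)L}$ and was created before the commitment to $z_{jL}$. The reach constraint gives $(j-1)L\le d<jL+W$. At most $W+1\le2W$ indices $j$ satisfy this, which proves the claim.

Call a window *light* if $b_j\le2B/m$. At least $m/2$ windows are light. Put $\eta=p^{2B/m}$.

**Step 3: few light windows can carry risk.** Let $X_j$ indicate that window $j$ is light and $h_j>0$. Define
$$Z_j=\mathbf 1[s_j\in\Sigma^+]\,(1-\eta)^{-(X_1+\dots+X_j)}.$$
By (5), $1-h_j\le(1-\eta)^{X_j}$. Also, $h_j=1$ whenever $s_{j-1}$ is negative. Hence $\mathbb E[Z_j\mid\mathcal G_j]\le Z_{j-1}$, and so $\mathbb EZ_m\le1$. For $0<k<m/2$, it follows that
$$\Pr\Big(s_m\in\Sigma^+,\ \sum_jX_j\ge k\Big)\le e^{-\eta k}.$$

Let $F$ be the fraction of light windows in which $E_j$ holds. The set of light windows is a function of $O$, so (4) gives $\mathbb EF\le a_i$. If $\sum_jX_j<k$, then (6) gives $F\ge1-2k/m$. A positive output requires $s_m\in\Sigma^+$. Markov's inequality now yields
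$$\text{accuracy}\le\frac{a_i}{1-2k/m}+e^{-\eta k}.\tag{7}$$

**Step 4: choosing $k$.** For $n\ge L$ we have $m\ge n/(2L)$. In cases $i=0,1$, the hypotheses give $2B/m\le16L\kappa\log n$. If $\kappa\le1/(64L\log(1/p))$, then $\eta\ge n^{-1/4}$. Taking $k=n^{3/4}$ in (7) proves the first two bounds.

In case $i=2$, we have $\eta\ge p^{4L}$. Taking $k=\sqrt n$ gives $a_2+o(1)$. If $a_2=0$, take $k=m/4$ and require also $\kappa\le p^{4L}/(8L)$. ∎

#### B.3.2 Proof of Proposition 2

Put $\theta=p^{1+\max_c|H_c|}$. Let $r\ge1$ bound the depths of all certificates and of the class test in Lemma 1(b). We assume $W\ge2r$, and abandon a run if it exhausts its budget. Implied constants depend only on the MTP.

**Basic operations.** An *audit* is a class test with error $n^{-3}$. It costs $O(\log n)$ attempts. Our controllers perform $O(n\log n)$ audits, so all audits are correct with probability $1-o(1)$.

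A *careful step* for a plan entry $(y,c)$ samples children of the committed node and audits those labelled $y$. It commits to the first one reported to lie in $c$. Until an audit errs, each try succeeds with conditional probability at least $p/2$. By a Chernoff bound, $k$ careful steps cost $O((k+\log n)\log n)$ attempts with probability $1-o(1)$.

A *trial* for $(y_t,c_t)$ samples one child and grows the shape of $H_{c_t}$ from it. The child is *admitted* if the resulting labels are exactly those of $y_tH_{c_t}$. A trial has constant cost and three properties:

- **(T1)** An admitted child imitates $c_t$, by Lemma 3(a).
- **(T2)** If the parent imitates $c_{t-1}$, admission has probability at least $\theta$. Indeed, $y_tH_{c_t}$ has nonzero likelihood under $c_{t-1}$, hence under the parent.
- **(T3)** If the parent lies in $c_{t-1}$, a child in $c_t$ is admitted with probability $K(y_t,c_t\mid c_{t-1})\ell_{H_{c_t}}(c_t)\ge\theta$.

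**The prefix.** Every controller first follows $u$ by careful steps. Since $u$ is fixed, this costs $o(n)$ attempts. Let $z$ be the resulting committed node. Its path follows $u$ with probability $1-o(1)$, so Lemma 2 gives
$$\Pr\big(\text{the type of }z\text{ lies in }\mathrm{Safe}_i(v)\big)\ge\pi_u(\mathrm{Safe}_i(v))-o(1).$$
It now suffices to reach depth $n$, with probability $1-o(1)$, along a shadow of $v$ of the kind relevant to $i$.

**Case $i=2$.** Continue with careful steps. This gives an exact shadow using $O(n\log n)$ attempts and reach $r+1$.

**Case $i=0$.** Run trials along $v$ and commit to each admitted child. By (T1), the path is a shadow. By (T2) and a Chernoff bound, $\lceil2n/\theta\rceil$ trials suffice with probability $1-o(1)$. The reach is $r+1$.

**Case $i=1$.** Put $R=\min\{\lfloor W/2\rfloor,\lceil\log n\rceil\}$. A node is *on plan* if its class is the one prescribed for its depth. We proceed in blocks, each starting with a stack that contains only the committed node.

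A block first performs $R$ rounds of the following procedure.

1. Unless the top of the stack is the committed node, test its class with error $\delta=\theta/8$. If it is reported off plan, pop it and end the round.
2. Run one trial at the top node for the next plan entry. Push the child if it is admitted.

The block then draws $J$ uniformly from $\{1,\dots,R\}$. If the stack has a node $J$ levels below the committed node, it audits that node and commits to it if it is reported on plan. A block costs $O(R+\log n)$ attempts and has reach $R+r\le W$.

Condition on the entire past, including hidden types, and suppose the committed node is on plan. Excluding that node, define
$$\Phi=\#\{\text{on-plan stack nodes}\}-\frac\theta2\,\#\{\text{off-plan stack nodes}\}.$$

If the top is on plan, a mistaken pop has probability at most $\delta$ and changes $\Phi$ by $-1$. By (T3), a trial has expected gain at least $\theta-\theta/2$. The expected change is therefore at least
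$$(1-\delta)\theta/2-\delta\ge\theta/4.$$

If the top is off plan, it is popped with probability at least $1-\delta$, gaining $\theta/2$. Otherwise the loss is at most $\theta/2$. The expected change is at least
$$(1-2\delta)\theta/2\ge\theta/4.$$

After $R$ rounds, the expected number of on-plan nodes below the committed node is thus at least $\theta R/4$. At most $\theta R/8$ of them lie fewer than $\theta R/8$ levels below it. With probability at least $\theta/8$, the index $J$ therefore selects an on-plan node at level at least $\theta R/8$. Allowing for audit error, each block advances by at least $\theta R/8$ with conditional probability at least $\theta/16$.

Run blocks until fewer than $R$ steps remain. By a Chernoff bound, $\lceil256n/(\theta^2R)\rceil$ blocks suffice with probability $1-o(1)$. Finish with careful steps, at cost $O(\log^2n)$. The total cost is
$$O\Big(\frac nR(R+\log n)\Big)=O\Big(n+\frac{n\log n}{W}\Big).$$

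If no audit errs, every committed node imitates its planned class, and the final node lies in its planned class. The path from $z$ is then a rejoining shadow, as required. ∎

### B.4 Derivation of Theorem 3

**(a)** By Lemma 1(a), partition refinement computes the classes. Imitation is the largest relation with the property in Lemma 3(b), since induction on $H$ shows that any such relation preserves positive likelihoods. It is therefore computed by repeatedly deleting pairs that violate this property.

Call $S\subseteq c$ *$i$-sustainable* if $S\subseteq\mathrm{Safe}_i(v)$ for some infinite plan $v$. Along a plan, record the current class and the set of current endpoints of shadows from $S$, using only exact shadows when $i=2$. These records form a finite graph, and a violation of safety is visible in a record. Thus $S$ is $i$-sustainable exactly when an infinite path from $(c,S)$ avoids all violating records. This is decidable.

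Finally, $a_i>0$ exactly when some type reachable from $\sigma_0$ forms an $i$-sustainable singleton.

**(b)** Enumerating $\pi_u(S)$ over plans $u$ and $2$-sustainable sets $S$ approximates $a_2$ from below. By Theorem 1, the numbers $A(n,\infty,\infty)$ are computable. They are nonincreasing because errors are irreversible, and they converge to $a_2$ by Theorem 2. Run both approximations until they are sufficiently close.

**(c)** A probabilistic automaton has a finite state set $Q$, an initial state, accepting states, and a rational stochastic matrix for each letter of a finite alphabet $\Gamma$. Its *value* is the supremum of its acceptance probability over words. We use the following theorem [12]: for fixed $0<\epsilon<1/2$, no algorithm distinguishes automata of value greater than $1-\epsilon$ from those of value at most $\epsilon$.

Given an automaton, construct an MTP with types
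$$\big(Q\times\{\mathsf g,\mathsf w,\mathsf o\}\big)\cup\{\top,\bot\}.$$
The positive types are $Q\times\{\mathsf g\}$ and $\top$. The initial type pairs the automaton's initial state with $\mathsf g$.

An attempt at $(q,x)$ draws a letter $\gamma$ uniformly from $\Gamma\cup\{\#\}$. Independently, it draws a label $y$ and successor $x'$ from Example 2, with $\mu=1/2$ and $\varepsilon=1/4$. It displays $(\gamma,y)$.

- If $\gamma\in\Gamma$, the child is $(q',x')$, where $q'$ is drawn from the automaton's transition on $\gamma$.
- If $\gamma=\#$, the child is $\top$ when $q$ is accepting and $x=\mathsf g$. Otherwise it is $\bot$.

The types $\top$ and $\bot$ reproduce themselves with a common new label.

By Lemma 1(a), the classes are $Q\times\{\mathsf g,\mathsf o\}$, $Q\times\{\mathsf w\}$, and $\{\top,\bot\}$. Types in the first two classes all imitate each other. A plan that stays in the first class shows that $a_2=1$.

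Let $u$ spell a word while staying in the first class, and then read $\#$. By (1), $\pi_u(\top)$ is the acceptance probability of that word. Since $\top$ is safe in all three senses, $a_0$ is at least the automaton's value.

Conversely, take any $u,v$ in (2). If $uv$ contains no $\#$, the negative rejoining shadows of Example 2 show that $\mathrm{Safe}_1(v)$ is empty. Otherwise, choose a finite prefix $u'$ of $uv$ that extends $u$ and contains $\#$. Exact shadows from $\mathrm{Safe}_1(v)$ stay positive, so
$$\pi_u(\mathrm{Safe}_1(v))\le\pi_{u'}(\Sigma^+).$$
The right side is at most the acceptance probability of the word preceding $\#$.

Thus $a_0$ and $a_1$ both equal the automaton's value. Approximating either within $1/3$ would contradict the cited theorem with $\epsilon=1/10$. ∎

### B.5 Terminal answers

In [1], no attempt can be made at a final answer. Suppose we likewise forbid attempts at depth $n$ or beyond, and assume that every positive type has a positive successor.

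Proposition 1 remains valid because the set of controllers shrinks. For the lower bounds on accuracy, run the controller of Proposition 2 with target depth $n-r$. All its attempts occur at depths below $n$. Then take $r$ unchecked steps, which preserve positivity with probability at least $p^r$.

In each case of Theorem 2, the accuracy therefore lies between $p^ra_i-o(1)$ and $a_i+o(1)$. The plateau heights may change by a constant factor, but the conditions for accuracy bounded away from zero are the same.
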